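# The Kinetic Energy Cost of Random Unmasking Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model on $n$ tokens has conditional kinetic energy $\pi^2n2^{n-1}$ under its optimal schedule, whereas left-to-right decoding needs at most $\pi^2n^2$. We ask how much energy a given amount of randomness in the unmasking order must cost. We prove that an order of entropy $n\log\beta$ requires energy $n^2\exp(\kappa\beta+\beta^{1/3+o(1)})$ when $1\ll\beta\le n^{3/5}$, and that this is attainable. Here $\kappa=\exp(1+\int_0^1\log h)\approx1.187$, and $h$ is the binary entropy function. The leading term $\kappa\beta$ remains correct for all large $\beta=o(n)$. Every nearly optimal process follows the schedule $\dot\alpha\propto h(\alpha)$ and correlates its tokens. With independent tokens the best constant is $e\log2\approx1.884$, attained by block diffusion. The same bounds give an asymptotic answer, for set systems of subexponential size, to a question of Johnson, Leader and Russell on maximal chains.

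## 1 Introduction

Masked diffusion models (MDMs) generate a sequence by revealing its tokens in a uniformly random order. Chen et al. [1] studied this process through the discrete kinetic energy of Shaul et al. [2]. When all tokens share one schedule, they showed that the kinetic, conditional kinetic and geodesic energies are proportional, and that a squared sine schedule minimizes them.

One of their proportionality constants is $2^{n-1}$. It plays no role in choosing a shared schedule, because every such schedule gives the same random order. It becomes the dominant quantity once the order may change. Left-to-right decoding removes it, and block diffusion [3] with blocks of size $b$ reduces it to $2^{b-1}$. What is the least energy compatible with a given amount of randomness in the order? Is block diffusion the cheapest way to obtain that randomness? Does the squared sine remain the right schedule?

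We answer these questions over all processes that unmask one token per jump, with arbitrary dependence between tokens. Our contributions are:

- We determine the minimal energy, with a closed-form leading constant and the exponent $1/3$ of the second-order term.
- We identify the optimal schedule and prove that every nearly optimal process follows it.
- We show that block diffusion has the best exponent among factorized processes, and is exponentially worse than the best correlated process.
- We transfer the bounds to the problem of finding small set systems with many maximal chains.

## 2 Background

### 2.1 Mask Processes

A **mask process** is a random vector of reveal times $T\in[0,1]^n$ whose coordinates are almost surely distinct and each have a density. The revealed set at time $t$ is $A_t=\{i:T_i\le t\}$, with law $p_t$.

Write $A\to A'$ when $A'$ is $A$ together with one more position. The flux $j_t(A,A')$ is the density of a jump from $A$ to $A'$ at time $t$, and the rate matrix is $Q_t(A,A')=j_t(A,A')/p_t(A)$. The process is **factorized** if the $T_i$ are independent. An MDM is the case where they are independent with a common distribution function $\alpha_t$.

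### 2.2 Kinetic Energy

**Definition 2.1 (Energy of a mask process).** For a weight function with $\gamma_0=0$, $\gamma_1=1$ and $\dot\gamma_t>0$ on $(0,1)$, set
$$
\mathcal E=\int_0^1\frac{\mathcal K(t)}{\dot\gamma_t}\,dt,\qquad
\mathcal K(t)=\sum_{A\to A'}\frac{j_t(A,A')^2}{p_t(A)\,p_t(A')},
$$
with the convention $0/0=0$.

Draw a sequence $x_1\sim q$ independently of $T$, and display its coordinates in $A_t$. The conditional kinetic energy $\mathcal E_c$ of [1] is then exactly $\mathcal E$. The marginal energy $\mathcal E_k$ is the same expression, with the term $(A,A')$ multiplied by the support size of the marginal of $q$ on $A$. Hence
$$
\mathcal E\le\mathcal E_k\le|\operatorname{supp}q|\,\mathcal E. \tag{1}
$$
Replacing $T_i$ by $\gamma_{T_i}$ removes the weight and preserves the order, so we take $\gamma_t=t$.

### 2.3 Order Perplexity

**Definition 2.2 (Order perplexity).** Let $\sigma$ list the positions in the order they are revealed. The order perplexity is $\beta=e^{H(\sigma)/n}$. We write $\mathcal E^\star(n,\beta)$ for the infimum of $\mathcal E$ over mask processes of order perplexity at least $\beta$.

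Thus $\beta$ is the effective number of choices for the next position. It equals $1$ for a fixed order, $(b!)^{1/b}\approx b/e$ for blocks of size $b$, and $(n!)^{1/n}\approx n/e$ for an MDM. A sampler with $K$ network calls has $\beta\ge n/(eK)$, if the positions revealed by each call are listed in uniformly random order.

## 3 Main Results

Logarithms are natural. Put
$$
h(u)=-u\log u-(1-u)\log(1-u),\qquad
\kappa=\exp\Big(1+\int_0^1\log h(u)\,du\Big).
$$

### 3.1 Minimal Energy at a Given Order Perplexity

**Theorem 3.1 (Energy–perplexity law).** There are absolute constants $c,C>0$, and for each $\eta>0$ a constant $C_\eta$, such that for all $n\ge2$ and $1\le\beta\le(n!)^{1/n}$,
$$
c\Big(\beta^{1/3}+\frac{\beta^2}{n\log n}\Big)-C
\;\le\;\log\frac{\mathcal E^\star(n,\beta)}{n^2}-\kappa\beta
\;\le\;C_\eta\Big(\beta^{1/3+\eta}+\frac{\beta^2}{n}\Big). \tag{2}
$$
The upper bound is achieved by a continuous-time Markov chain.

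The proof is in Appendices C.1 and C.2. It rests on the fact that energy measures how many masks a process effectively visits. A cheap process must keep the surprisal of its current mask in a narrow band. Informally, a band of width $W$ costs $W$ in the exponent, while the order entropy lost by staying in the band costs $\beta/W^2$. These costs balance at $W=\beta^{1/3}$. The term $\beta^2/n$ comes from the beginning and end of generation.

By (1), the lower bound holds for $\mathcal E_k$ on every target. It also holds for $\mathcal E_c$ when the mask process depends on $x_1$, with $\beta=e^{H(\sigma\mid x_1)/n}$. This follows from Jensen's inequality, because the lower bound on $\log\mathcal E^\star$ is convex in $\log\beta$.

### 3.2 Nearly Optimal Processes Follow the Binary-Entropy Schedule

Our construction gives successive groups of tokens shifted copies of one schedule, so that unmasking moves through the sequence as a front.

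**Condition 3.2 (Binary-entropy schedule).** When time is scaled so that one token is revealed per unit time on average, the schedule satisfies
$$
\kappa\beta\,\dot\alpha_t=h(\alpha_t).
$$

For comparison, the squared sine schedule solves $\dot\alpha\propto\sqrt{\alpha(1-\alpha)}$. The next theorem shows that Condition 3.2 is necessary, without assuming that the process is a front. It uses the *unit-rate clock* of Appendix C.1, which assigns jump times in $[0,n]$ independently of the order.

**Theorem 3.3 (Rigidity of the schedule).** Consider mask processes with order perplexity $\beta\to\infty$ and $\log(\mathcal E/n^2)\le(\kappa+o(1))\beta$. Run their orders on the unit-rate clock, and let $\alpha_i$ be the conditional distribution function of $T_i$ given $T_1,\dots,T_{i-1}$. For a uniformly random position $i$,
$$
\frac{\kappa\beta\,\dot\alpha_i(T_i)}{h(\alpha_i(T_i))}\longrightarrow1\quad\text{in probability.}
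$$

See Appendix C.3 for the proof.

### 3.3 Block Diffusion Has the Best Factorized Exponent

Factorized processes include every position-dependent schedule, such as the sliding windows of [4].

**Theorem 3.4 (Factorized processes).** Let $\beta\to\infty$ with $\beta=o(n)$. The infimum of the energy over factorized processes of order perplexity at least $\beta$ is
$$
n^2\exp\big((e\log2+o(1))\beta\big).
$$
Block diffusion, with a squared sine schedule inside each block, achieves this exponent.

The proof is in Appendix C.4. A factorized process pays for every mask it can reach, however unlikely that mask is. Correlations allow the unlikely masks to be removed, which lowers the constant from $e\log2$ to $\kappa$.

### 3.4 Set Systems with Many Maximal Chains

A maximal chain is a sequence $\emptyset=Z_0\to Z_1\to\dots\to Z_n=[n]$. Let $\Phi(n,\beta)$ be the least size of a family of subsets of $[n]$ that contains at least $\beta^n$ maximal chains.

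**Theorem 3.5 (Small set systems).** The bounds (2) also hold with $\Phi(n,\beta)/n$ in place of $\mathcal E^\star(n,\beta)/n^2$.

In particular, if $s\to\infty$ and $s=o(n)$, the largest number of maximal chains in a family of at most $ne^s$ sets is $\big((1+o(1))s/\kappa\big)^n$. If also $s\le n^{3/5}$, it is
$$
\Big(\frac{s-s^{1/3+o(1)}}{\kappa}\Big)^n .
$$

## 4 Comparison of the Constants

The table collects the resulting energies. The last two rows assume $1\ll\beta\ll n$. The decimal value of $\kappa$ comes from numerical quadrature and is not used in the proofs.

| Process | Order perplexity | Energy |
|---|---|---|
| Left to right, squared sine for each token | $1$ | $\pi^2n^2$ |
| MDM with the schedule of [1] | $(n!)^{1/n}$ | $\pi^2n2^{n-1}$ |
| Best factorized process | $\beta$ | $n^2\exp((1.884\ldots+o(1))\beta)$ |
| Best process | $\beta$ | $n^2\exp((1.186\ldots+o(1))\beta)$ |

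## 5 Related Work

**Discrete kinetic energy.** Shaul et al. [2] introduced the energy used here. They showed that it reduces to a spherical geodesic problem when every transition is allowed. Chen et al. [1] computed it for MDMs on sequences and optimized the shared schedule. Block diffusion [3] and set diffusion [4] interpolate between fixed and random orders. To our knowledge, the energy cost of such an interpolation has not been studied.

**Maximal chains.** Johnson, Leader and Russell [5] asked which families of a given size contain the most maximal chains. They conjectured that towers of cubes are optimal. These are exactly the families of masks visited by block diffusion. The conjecture was refuted in [6, 7].

The closest work to ours is by Andoni, Dallant, Kozma and Yu [8]. For families of size $S^n$ with fixed $S>1$, they express the optimal chain count $D_S^{\,n}\,n!$, up to factors $e^{o(n)}$, through an entropy optimization problem. They bound its value with numerical certificates. Their closed-form bound [8, Theorem 1.3] gives $D_S\ge(1.574-o(1))\log_2S$ as $S\downarrow1$. Theorem 3.5 gives the exact asymptotic $D_S\sim(e/\kappa)\log S\approx1.588\log_2S$. It also covers families of subexponential size, including polynomial size, and identifies the exponent of the second-order term.

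**Sources of techniques.** The use of random reveal times and the entropy chain rule for counting chains appears in [8, Lemma 3.1]. Constructions that prescribe group counts appear in [8, Proposition 3.2]. We use quantitative versions of both. The one-token inequality in Step 2 of Appendix C.1 adapts the log-sum argument of Rao et al. [9] for cumulative residual entropy. The balance between $W$ and $\beta/W^2$ is familiar from random walks confined to a strip.

## 6 Conclusion

Randomness in the unmasking order has a kinetic energy cost that is exponential in the order perplexity, with optimal rate $\kappa$. Reaching this rate requires both correlated reveal times and the binary-entropy schedule.

**Limitation.** The bounds on the second-order term differ by a factor $\beta^{o(1)}$, so its constant is not determined. For $\mathcal E_k$, our bounds match at leading order only when $\log|\operatorname{supp}q|=o(\beta)$. The results concern energy and make no claim about the sample quality of trained models.

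## Appendix A Notation

- $H$ is Shannon entropy and $\mathsf S$ is differential entropy. The letters $c,C$ denote positive absolute constants that may change between lines.
- $Z_k=\{\sigma(1),\dots,\sigma(k)\}$. The probability that this chain visits $A$ is $F(A)$, and the probability that it uses the step $A\to A'$ is $F(A,A')$.
- The surprisal of the $k$-th mask is $\iota_k=-\log F(Z_k)$. Its mean excess over a level $x$ is
$$\Xi(x)=\frac1n\sum_{k=1}^n\mathbb E(\iota_k-x)_+.$$
- $G=\kappa/e$, so $\log G=\int_0^1\log h$.
- $\varphi(\rho)=\rho-1-\log\rho\ge0$.
- $\chi(u)=\dfrac{h(u)}{u(1-u)}=\sum_{k\ge1}\dfrac{u^{k-1}+(1-u)^{k-1}}k$. This function is convex, with minimum $4\log2$ and integral $\pi^2/3$. Since $\kappa=e^{-1}\exp\int_0^1\log\chi$, we have $1<\kappa\le\pi^2/(3e)<e\log 2$.

## Appendix B Proofs of Auxiliary Lemmas

### B.1 Energy Controls Surprisal

**Lemma B.1.** Suppose a mask process has order perplexity $\beta$ and finite energy $n^2e^s$. Then $s\ge0$. Moreover, there is a random permutation with the same $F$ and with perplexity $\hat\beta\ge\beta$ such that
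$$\Xi(s)\le1+\log\hat\beta .$$

*Proof.* On steps of positive probability, put $\omega(A,A')^2=F(A,A')/(F(A)F(A'))$. Since $p_t(A')\le F(A')$,
$$
\sum_{A\to A'}\omega^2\,p_t(A)p_t(A')\le\sum_Ap_t(A)\sum_{A'}\frac{F(A,A')}{F(A)}\le1 .
$$
Cauchy–Schwarz gives $\sum\omega j_t\le\sqrt{\mathcal K(t)}$ for almost every $t$. Integrate, using $\int j_t\,dt=F(A,A')$ and $\int\sqrt{\mathcal K}\le\sqrt{\mathcal E}$. With $\zeta_k=-\log\big(F(Z_{k-1},Z_k)/F(Z_{k-1})\big)\ge0$, the result is
$$
\frac1n\sum_k\mathbb E\exp\Big(\frac{\iota_k-\zeta_k-s}2\Big)\le1 .
$$
The mean of $\iota_k-\zeta_k$ is the mutual information $I(Z_{k-1};Z_k)\ge0$, so Jensen's inequality gives $s\ge0$. Since $x_+\le e^{x/2}$, we also get $\Xi(s)\le1+\frac1n\sum_k\mathbb E\zeta_k$.

Finally, take the Markov chain with transition probabilities $F(A,A')/F(A)$. It has the same $F$, and its entropy is $\sum_k\mathbb E\zeta_k=\sum_kH(Z_k\mid Z_{k-1})\ge H(\sigma)$. ∎

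### B.2 Small Families Give Small Energy

**Lemma B.2.** We have $\mathcal E^\star(n,\beta)\le\pi^2n\,\Phi(n,\beta)$, and a Markov chain achieves this bound.

*Proof.* Choose a uniformly random maximal chain of an optimal family. This is a Markov chain of perplexity at least $\beta$. Make its $k$-th jump at an independent time in $[\frac{k-1}n,\frac kn]$, with distribution function $a(t)=\sin^2\big(\frac\pi2(nt-k+1)\big)$.

On this interval, for $|A'|=k$, we have $p_t(A)=(1-a)F(A)$, $p_t(A')=aF(A')$ and $j_t=\dot aF(A,A')$. Also $\dot a^2/(a(1-a))=\pi^2n^2$. Therefore
$$
\mathcal E=\pi^2n\sum_{A\to A'}\frac{F(A,A')^2}{F(A)F(A')}\le\pi^2n\sum_{A\to A'}\frac{F(A,A')}{F(A)}\le\pi^2n\,\Phi(n,\beta).\qquad∎
$$

### B.3 Sequential Code Lengths

**Lemma B.3.** Let $A\subseteq[n]$ be random, and let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ be $\sigma$-fields with $\{i\in A\}\in\mathcal G_i$. Put $a_i=\mathbb P(i\in A\mid\mathcal G_{i-1})$, and define the *code length*
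$$
Y=-\sum_{i\in A}\log a_i-\sum_{i\notin A}\log(1-a_i).
$$
Then $\mathbb EY=\sum_i\mathbb Eh(a_i)$. For every probability distribution $P$ on subsets and every $w\ge0$,
$$\mathbb P\big(Y+\log P(A)\ge w\big)\le e^{-w}.$$

*Proof.* The first claim follows by conditioning on $\mathcal G_{i-1}$. For a fixed set $S$, the variable $\mathbf 1\{A=S\}e^Y$ is a product of $n$ nonnegative factors. The $i$-th factor is $\mathcal G_i$-measurable and has conditional mean at most $1$ given $\mathcal G_{i-1}$. So the product has mean at most $1$. Summing against $P(S)$ gives $\mathbb E[P(A)e^Y]\le1$, and Markov's inequality applies. ∎

### B.4 The Front Profile

**Lemma B.4.** The solution of $\psi'=h(\psi)$ with $\psi(0)=\frac12$ is an increasing bijection $\mathbb R\to(0,1)$. For $t\ge0$ it satisfies $\psi(-t)=1-\psi(t)\le2^{-e^t}$. For every integer $k\ge2$, every $\delta>0$ and every $t$,
$$
\delta\sum_{g\in\mathbb Z}h(\psi(t-g\delta))\le1+C_k\delta^k .
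$$

*Proof.* The integral of $1/h$ diverges at both endpoints, which gives the bijection. Symmetry follows from $h(u)=h(1-u)$. The function $v(t)=-\log\psi(-t)$ satisfies $v'\ge v$ and $v(0)=\log2$, which gives the tail bound.

Let $f=h(\psi)=\psi'$, a probability density, and let $\mathsf L=h(u)\frac d{du}$. Then $f^{(k)}=(\mathsf L^kh)(\psi)$, so $\int|f^{(k)}|\,dt=\int_0^1|(\mathsf L^{k-1}h)'|\,du$. By induction, near $u=0$ each $\mathsf L^kh$ is $u$ times a polynomial in $\log u$ with analytic coefficients. The behavior near $u=1$ is symmetric. Thus every $f^{(k)}$ is integrable, and $|\hat f(\xi)|\le C_k|\xi|^{-k}$. Poisson summation gives the last claim. ∎

## Appendix C Proofs of Main Results

By Lemma B.2, Theorems 3.1 and 3.5 both follow from the lower bound for $\mathcal E^\star$ and the upper bound for $\Phi$.

### C.1 Lower Bound in Theorems 3.1 and 3.5

**Proposition C.1.** Every random permutation of sufficiently large perplexity $\beta$ satisfies
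$$\Xi(\kappa\beta)\ge c\Big(\beta^{1/3}+\frac{\beta^2}{n\log n}\Big).$$

To deduce the lower bound, apply this to the permutation in Lemma B.1. Since $(s-\kappa\hat\beta)_+\ge\Xi(\kappa\hat\beta)-\Xi(s)$, for large $\hat\beta$ we obtain
$$
s\ge\kappa\hat\beta+c\Big(\hat\beta^{1/3}+\frac{\hat\beta^2}{n\log n}\Big)-C. \tag{3}
$$
For bounded $\hat\beta$, (3) follows from $s\ge0$. The right side increases with $\hat\beta$, and $\hat\beta\ge\beta$.

*Proof of Proposition C.1.* Write $\theta=\kappa\beta$.

**Step 1: the unit-rate clock.** Since $\beta\le n$, we can split $[0,n]$ into intervals with integer lengths between $\beta$ and $4\beta$. In an interval of length $N$, place $N$ independent uniform points, independently of $\sigma$ and of the other intervals. Sort all the points as $\tau_1<\dots<\tau_n$ and set $T_{\sigma(k)}=\tau_k$. In this proof, $T$ and $A_t$ refer to this clock.

The vector $\tau$ is uniform on a region of volume $\prod N^N/N!\ge\prod e^N/(e\sqrt N)$. Hence
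$$
\mathsf S(T)=H(\sigma)+\mathsf S(\tau)\ge n\log\frac\theta G-Cn\frac{\log\beta}\beta . \tag{4}
$$
Let $P_t$ be the law of $A_t$, and put
$$
X_t=\mathbb E\big(-\log P_t(A_t)-\theta\big)_+,\qquad X=\frac1n\int_0^nX_t\,dt .
$$
We have $P_t(A)=F(A)\,\mathbb P(|A_t|=|A|)$, and $|A_t|$ takes at most $4\beta+1$ values. Also $\mathbb E(\tau_{k+1}-\tau_k)\le2$. It follows that
$$
X\le2\,\Xi(\theta)+\log(4\beta+1). \tag{5}
$$
It therefore suffices to prove the claimed bound for $X$.

**Step 2: the leading and boundary terms.** Let $\alpha_i$ be the conditional distribution function of $T_i$ given $T_{<i}$, and put
$$\rho_i=\frac{h(\alpha_i(T_i))}{\theta\,\dot\alpha_i(T_i)}.$$
By the chain rule, and since conditioning reduces entropy, $H(A_t)\ge\sum_i\mathbb Eh(\alpha_i(t))$. So $\theta\sum_i\mathbb E\rho_i\le\int_0^nH(A_t)\,dt$. Each $\alpha_i(T_i)$ is uniform on $[0,1]$, so $\sum_i\mathbb E\log\rho_i=n\log(G/\theta)+\mathsf S(T)$. Together with (4), these give
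$$
0\le\theta\sum_i\mathbb E\varphi(\rho_i)\le\int_0^n\big(H(A_t)-\theta\big)\,dt+Cn\log\beta . \tag{6}
$$
The integrand is at most $X_t$.

Let $t_*=\beta/(2\log(en))$ and suppose $t_*\ge1$. Since $\mathbb E|A_t|=t$, for $t\le t_*$ we have
$$H(A_t)\le nh(t/n)\le t\log(en/t)\le\beta/2.$$
On this range the integrand in (6) is at most $-\beta/2$. Hence
$$
X\ge\frac{\beta^2}{4n\log(en)}-C\log\beta . \tag{7}
$$
If $t_*<1$, the first term on the right is below $1$ and (7) is trivial.

For $n<\beta^{3/2}$, (7) proves the proposition. It remains to show that $X\ge c\beta^{1/3}$ when $n\ge\beta^{3/2}$. Set
$$\varepsilon=10^{-2},\qquad m=\varepsilon^2\beta^{2/3},$$
and assume for a contradiction that
$$
X\le m^2/\beta=\varepsilon^3\sqrt m=\varepsilon^4\beta^{1/3}. \tag{8}
$$
We will show that the order is then almost uniformly shuffled within time bins of length $m$. Such shuffling creates fluctuations of size $\sqrt m$, which (8) does not allow.

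**Step 3: bins.** Take a grid $t_l=t_0+lm$, indexed by $l\in\frac12\mathbb Z$. Note that $X_t=0$ outside $[0,n]$. By averaging over $t_0$, we may assume
$$
\sum_{l\in\frac12\mathbb Z}X_{t_l}\le2nX/m. \tag{9}
$$
For integer $l$, bin $l$ is $(t_{l-1},t_l]$. Sums over $l$ now run over the $L$ bins that meet $(0,n)$, where $n/m\le L\le n/m+2$. Let $B_i$ be the bin containing $T_i$, and define
$$
a_{il}=\mathbb P(B_i\le l\mid B_{<i}),\qquad p_{il}=a_{il}-a_{i,l-1},\qquad\bar a_{il}=\tfrac12(a_{i,l-1}+a_{il}).
$$
Write $p_i,\bar a_i$ for the values at $l=B_i$. Given $B$, let $U_i$ be uniform on $[\bar a_i-p_i/2,\bar a_i+p_i/2]$. Unconditionally, $U_i$ is uniform on $[0,1]$. Since $\log h$ is concave and $\chi$ is convex,
$$
\mathbb E\log h(\bar a_i)\ge\log G,\qquad\mathbb E\chi(\bar a_i)\le\pi^2/3<4. \tag{10}
$$

Obtain $T'$ by resampling each $T_i$ independently and uniformly in its bin. Then
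$$
D:=\mathrm{KL}(T\,\|\,T')=H(B)+n\log m-\mathsf S(T).
$$
Let $M_l$ and $M_l'$ be the sets revealed at time $t_{l-1/2}$ under $T$ and $T'$. Given $B$, the sets $M'_l$ are independent. Data processing, and superadditivity of relative entropy against a product measure, give
$$
\sum_l\mathrm{KL}(M_l\,\|\,M_l')\le D. \tag{11}
$$

We use Lemma B.3 in two ways:

- $Y_l$ is the code length of $A_{t_l}$ for the filtration generated by the $B_i$. Its probabilities are $a_{il}$.
- $Y_l'$ is the code length of $M_l'$ for the filtration generated by the $T'_i$. Its probabilities are $\bar a_{il}$.

Taking $P=P_{t_l}$ in that lemma gives
$$
\mathbb E(Y_l-\theta)_+\le X_{t_l}+1. \tag{12}
$$
Put $\mu_l=\mathbb E[Y_l'\mid B]$ and
$$W^+=\frac mn\sum_l\mathbb E(\mu_l-\theta)_+,\qquad W^-=\frac mn\sum_l\mathbb E(\theta-\mu_l)_+.$$

**Step 4: $D$ and $W^-$ are small.** Put $\tilde\rho_i=mh(\bar a_i)/(\theta p_i)$ and $\Delta=\frac1n\sum_i\mathbb E\varphi(\tilde\rho_i)$. Since $\mathbb E\mu_l=\sum_i\mathbb Eh(\bar a_{il})$,
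$$
\frac\theta n\sum_i\mathbb E\tilde\rho_i\le\frac mn\sum_l\mathbb E\mu_l\le\theta+W^+-W^-+\frac{2\theta m}n .
$$
By (10) and (4),
$$
\frac1n\sum_i\mathbb E\log\tilde\rho_i\ge\log\frac{mG}\theta+\frac{H(B)}n\ge\frac Dn-C\frac{\log\beta}\beta .
$$
Combining the two displays and using $n\ge\beta^{3/2}$, we get
$$
\theta\Delta+\theta D/n+W^-\le W^++C\beta^{1/6}. \tag{13}
$$

To bound $W^+$, put $r_i=p_i/(4\bar a_i(1-\bar a_i))$. Since $p_i\le2\min(\bar a_i,1-\bar a_i)$, we have $p_i\le r_i\le1$. We claim that
$$
\mu_l\le\tfrac12(Y_{l-1}+Y_l)+\sum_{i:B_i=l}r_i. \tag{14}
$$
Compare the two sides token by token. For $B_i\ne l$, the comparison is the convexity of $-\log$. For $B_i=l$, the contribution to $\mu_l$ exceeds the contribution to $\frac12(Y_{l-1}+Y_l)$ by
$$
\tfrac12\log\Big(1+\frac{p_i}{2\bar a_i}\Big)+\tfrac12\log\Big(1+\frac{p_i}{2(1-\bar a_i)}\Big)\le r_i .
$$
This proves (14). With $\bar r=\frac1n\sum_i\mathbb Er_i$, equations (9), (12) and (14) give
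$$W^+\le2X+2+m\bar r.$$

If $\tilde\rho_i\ge\frac12$, then $r_i\le m\chi(\bar a_i)/(2\theta)$. Otherwise $r_i\le1\le6\varphi(\tilde\rho_i)$. So (10) gives $\bar r\le2m/\theta+6\Delta$. Substitute these bounds into (13). For large $\beta$ we have $6m\le\theta/2$, and (8) yields
$$
\tfrac12\theta\Delta+\theta D/n+W^-\le5m^2/\beta .
$$
Consequently,
$$
W^-\le5\varepsilon^3\sqrt m,\qquad D/L\le5\varepsilon^6,\qquad\bar r\le C\beta^{-1/3}. \tag{15}
$$

**Step 5: the contradiction.** Choose $l$ uniformly among the $L$ bins, independently of everything else, and put $w=\sqrt m/21$. If $Y_l'-\mu_l\ge3w$, then at least one of the following events occurs.

1. $\mu_l\le\theta-w$. This has probability at most $W^-/w$.
2. $Y_l'+\log P_{t_{l-1/2}}(M_l')\ge w$. By Lemma B.3, this has probability at most $e^{-w}$.
3. $-\log P_{t_{l-1/2}}(M_l')\ge\theta+w$. With $M_l$ in place of $M_l'$, this has probability at most $2X/w$, by (9). By Pinsker's inequality and (11), the replacement changes the probability by at most $\sqrt{D/L}$.

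Using (8) and (15), we conclude that
$$
\mathbb P(Y_l'-\mu_l\ge3w)\le150\varepsilon^3+e^{-w}. \tag{16}
$$

On the other hand, given $B$ and $l$,
$$
Y_l'-\mu_l=\frac12\sum_{i:B_i=l}\pm v_i,\qquad v_i=\log\frac{1-\bar a_i}{\bar a_i},
$$
with independent fair signs. We have $|v_i|\ge1$ whenever $U_i\notin(0.26,0.74)$ and $p_i\le0.01$. So the expected number of tokens with $|v_i|\ge1$ is at least $(0.52-100\bar r)n\ge n/2$.

Let $N'$ count such tokens in bin $l$. Then $\mathbb EN'\ge n/(2L)\ge m/3$. The total count in any bin is a sum of independent Bernoulli variables with total mean at most $m$. Hence $\mathbb EN'^2\le m^2+m\le2m^2$. The Paley–Zygmund inequality gives $\mathbb P(N'\ge m/6)\ge1/72$.

A sum with independent fair signs and variance $V$ has fourth moment at most $3V^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt{V/2}$ with probability at least $1/24$. Since $\frac12\sqrt{m/12}\ge3w$,
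$$
\mathbb P(Y_l'-\mu_l\ge3w)\ge\frac1{72\cdot24}=\frac1{1728}.
$$
For large $\beta$ this contradicts (16). So (8) fails. Together with (7) and (5), this proves the proposition. ∎

### C.2 Upper Bound in Theorems 3.1 and 3.5

We may assume $\eta<1/10$. It suffices to treat $\beta_\eta\le\beta\le c_1n$, where $\beta_\eta$ is large and $c_1$ is a small absolute constant. Indeed, the full cube satisfies the bound when $\beta>c_1n$ or $n<\beta_\eta/c_1$. The remaining values $\beta<\beta_\eta$ follow by monotonicity.

**Construction.** Let $\lambda\in[\kappa\beta,2\kappa\beta]$ be a parameter, fixed below, and put
$$
m=\lceil\beta^{2/3}\rceil,\qquad b=m\lceil\beta^{1/3-\eta/2}\rceil,\qquad\delta=b/\lambda\asymp\beta^{-\eta/2},\qquad\nu=\beta^{-2}.
$$
Form $K=\lfloor n/b\rfloor$ groups of $b$ tokens, and let $n'=Kb$. The other $n-n'$ tokens are revealed last, in a fixed order.

For each group independently, draw $b$ independent uniform points $U_i\in[0,1]$, conditioned on the event
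$$
\Omega:\quad\text{every interval }I\subseteq[0,1]\text{ contains between }b|I|-2\sqrt m\text{ and }b|I|+2\sqrt m\text{ points.}
$$
This event is invariant under rotation modulo $1$, so each $U_i$ remains uniform after conditioning. Give token $i$ of group $g\in\{1,\dots,K\}$ the time
$$
T_i=g\delta+\xi_i,\qquad\xi_i=\psi^{-1}\big(\nu+(1-2\nu)U_i\big).
$$
By Lemma B.4, $|\xi_i|\le R$ for some $R\le C\log\beta$. Also $|\xi_i|\le|\psi^{-1}(U_i)|$, so $\mathbb E\xi_i^2\le C$. Let $\sigma$ be the resulting order, and let $\mathcal F$ be the family of sets it visits with positive probability.

**The cost of conditioning.** Split $[0,1]$ into $b/m$ equal cells. By Stirling's bounds, every cell receives exactly $m$ points with probability at least $(e\sqrt m)^{-b/m}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function of $m$ independent samples deviates from the true one by more than $x$ with probability at most $2e^{-2mx^2}$. Apply it in each cell with $x=m^{-1/2}$. If no cell deviates, then $\Omega$ holds. Since $2e^{-2}<\frac12$,
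$$
\mathbb P(\Omega)\ge(2e\sqrt m)^{-b/m}.
$$

**The number of chains.** The vector $U$ is uniform on a set of volume $\mathbb P(\Omega)^K$. Changing variables gives
$$
\mathsf S(T)=K\log\mathbb P(\Omega)+n'\int_0^1\log\frac{1-2\nu}{h(\nu+(1-2\nu)u)}\,du\ge-n'\log G-Cn\frac{\log m}m .
$$
Let $\tau$ be $T$ in sorted order, so that $H(\sigma)\ge\mathsf S(T)-\mathsf S(\tau)$. Put $\Lambda=K\delta=n'/\lambda$, and consider the probability density $f_0(t)=e^{-\operatorname{dist}(t,[0,\Lambda])}/(\Lambda+2)$. Gibbs' inequality against the density $n'!\prod_kf_0(\tau_k)$ on sorted vectors gives
$$
\mathsf S(\tau)\le-\log n'!+n'\log(\Lambda+2)+\sum_i\mathbb E\operatorname{dist}(T_i,[0,\Lambda]).
$$
The last sum is at most $2b\sum_{g\ge0}\mathbb E(|\xi_1|-g\delta)_+\le Cb/\delta=C\lambda$. Therefore $\mathsf S(\tau)\le n'\log(e/\lambda)+C\lambda$. Since $(n-n')\log(\lambda/\kappa)\le b\log(2\beta)\le\beta$, we obtain
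$$
H(\sigma)\ge n\log\frac\lambda\kappa-C_1\Big(n\frac{\log m}m+\beta\Big)
$$
for an absolute constant $C_1$. Choose
$$\lambda=\kappa\beta\exp\Big(C_1\Big(\frac{\log m}m+\frac\beta n\Big)\Big).$$
In the range under consideration, this lies in $[\kappa\beta,2\kappa\beta]$. Then $\mathcal F$ contains at least $e^{H(\sigma)}\ge\beta^n$ maximal chains, and
$$
\lambda\le\kappa\beta+C\big(\beta^{1/3}\log\beta+\beta^2/n\big). \tag{17}
$$

**The number of sets.** At time $t$, groups with $g\delta<t-R$ are fully revealed, and groups with $g\delta>t+R$ are fully masked. At most $M=\lceil2R/\delta\rceil+1\le C\beta^{\eta/2}\log\beta$ groups remain. So at most $(K+1)(b+1)^M$ vectors of group counts occur over all times.

By $\Omega$, the count $N_g$ of group $g$ at time $t$ satisfies $|N_g/b-u_g|\le2\sqrt m/b$. Here $u_g$ is $(\psi(t-g\delta)-\nu)/(1-2\nu)$, clipped to $[0,1]$. This number is at least as far from $\frac12$ as $\psi(t-g\delta)$ is. Using $|h(x)-h(y)|\le h(|x-y|)$, we get
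$$
\log\binom b{N_g}\le bh(N_g/b)\le bh(\psi(t-g\delta))+C\sqrt m\log\beta .
$$
Sum over the remaining groups, and apply Lemma B.4 with $k\ge2/\eta$. Each count vector then accounts for at most $\exp(\lambda+C_\eta+CM\sqrt m\log\beta)$ sets. The final $n-n'$ tokens add fewer than $b$ sets. With (17), this gives
$$
\log\frac{|\mathcal F|}n\le\kappa\beta+C_\eta\Big(\beta^{1/3+\eta}+\frac{\beta^2}n\Big).\qquad∎
$$

### C.3 Proof of Theorem 3.3

By (3), the perplexity $\hat\beta$ in Lemma B.1 is $O(\beta)$. That lemma then gives
$$\Xi(\kappa\beta)\le(s-\kappa\beta)_++1+\log\hat\beta=o(\beta).$$
Apply Steps 1 and 2 of Appendix C.1 to the original order $\sigma$. By (5), $X=o(\beta)$. By (6), $\frac1n\sum_i\mathbb E\varphi(\rho_i)\to0$. The function $\varphi$ is bounded away from zero outside each neighborhood of $1$. So $\rho_i\to1$ in probability for a uniformly random $i$, which is the claim. ∎

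### C.4 Proof of Theorem 3.4

Let the $T_i$ be independent, with distribution functions $\alpha_i$. Call token $i$ *active* at time $t$ if $0<\alpha_i(t)<1$, and let $k(t)$ count the active tokens. For an active token $i$, every configuration of the other active tokens contributes $\dot\alpha_i^2/(\alpha_i(1-\alpha_i))$ to $\mathcal K(t)$. Thus, for almost every $t$,
$$
\mathcal K(t)=2^{k(t)-1}\sum_{i\text{ active}}\frac{\dot\alpha_i^2}{\alpha_i(1-\alpha_i)}. \tag{18}
$$

**Upper bound.** Use blocks of size $b$, with one shorter block if necessary. Give the blocks equal time and squared sine schedules. By (18), $\mathcal E\le\lceil n/b\rceil^2\pi^2b2^{b-1}$. The bound $r!\ge(r/e)^r$ gives $H(\sigma)\ge n\log(b/e)-b$. Since $\beta=o(n)$, a block size $b=(e+o(1))\beta$ suffices.

**Lower bound.** Let $u(t)=\sum_i\alpha_i(t)$ and $\bar k=\frac1n\int k\,du$. By (18) and Cauchy–Schwarz, $\mathcal K\ge2^{k+1}\dot u^2/k$ wherever $k\ge1$. The function $x\mapsto\sqrt{2^{x+1}/x}$ is convex, so
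$$
\mathcal E\ge\Big(\int_0^1\sqrt{\mathcal K}\,dt\Big)^2\ge n^2\,\frac{2^{\bar k+1}}{\bar k}. \tag{19}
$$

It remains to bound $\bar k$ from below. Let $\ell_i$ be the length of the image under $u$ of the active interval of token $i$. Then $\sum_i\ell_i=n\bar k$. Put $m=\sqrt\beta$ and $B_i=\lceil u(T_i)/m\rceil$. The variable $B_i$ takes at most $\ell_i/m+2$ values.

There are at most $2n/m$ bins. Their counts $N_l$ are sums of independent Bernoulli variables, with means $m_l\le m$ that add up to $n$. For every integer $N\ge0$,
$$\log N!\le N\log(m/e)+N(N/m-1)+1+\log(N+1).$$
Since $\mathbb EN_l^2\le m_l^2+m_l$, this gives $\mathbb E\log N_l!\le m_l\log(m/e)+2+\log(m+1)$.

Given $B$, at most $\prod_lN_l!$ orders are possible. Hence
$$
n\log\beta\le H(B)+\sum_l\mathbb E\log N_l!\le n\log\frac{\bar k+2m}e+Cn\frac{\log m}m .
$$
Therefore $\bar k\ge(e-o(1))\beta$, and (19) completes the proof. ∎
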